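# The Sharp Smoothness Threshold for Fast Decentralised Proximal-Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that minimise a sum of private convex functions, each with a differentiable part and a proximable part. Pu, Tam and Timms recently obtained $o(1/k^2)$ squared optimality and consensus residuals after $k$ rounds, assuming a fixed undirected graph and Lipschitz gradients with a known constant. We give an algorithm with the same rate, and with convergent iterates, when the gradients are only $1/3$-Hölder continuous on bounded sets. It uses at most one gradient and one proximal evaluation per agent and round, needs no constant of the problem or the network, and allows time-varying directed graphs. For Hölder exponents $\nu<1/3$, its rate is $o(1/k^{1+3\nu})$. Lower bounds for span methods show that these exponents are optimal, so $1/3$ is the exact threshold for the $o(1/k^2)$ rate. We also prove a non-asymptotic bound with no logarithmic factor.

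## 1 Introduction

We study a network of $n$ agents whose common task is to solve
$$\min_{x\in\mathcal H}\ \sum_{i=1}^n g_i(x)+f_i(x).\tag{1}$$
Here $\mathcal H$ is a real Hilbert space, each $g_i:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper lsc convex, and each $f_i:\mathcal H\to\mathbb R$ is convex and differentiable. The pair $(g_i,f_i)$ is private to agent $i$. In one *round*, an agent exchanges messages with its neighbours once, and then evaluates $\nabla f_i$ and a proximal operator of $g_i$ at most once each. We ask how smooth the $f_i$ must be for the accelerated rate of convergence to be attainable.

### 1.1 Background and contribution

#### 1.1.1 Decentralised algorithms

Collect the local variables in $\mathbf x=(x_1,\dots,x_n)\in\mathcal H^n$, and set
$$\|\mathbf x\|^2=\frac1n\sum_{i=1}^n\|x_i\|^2,\qquad g(\mathbf x)=\frac1n\sum_{i=1}^n g_i(x_i),\qquad f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(x_i).$$
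With this scaling, $\nabla f$, $\partial g$ and $\operatorname{prox}_{\tau g}$ act agent by agent. Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$ and $P=I-\Pi$. A *saddle point* is a pair $(\mathbf x^*,\mathbf y^*)$ such that
$$0\in\partial g(\mathbf x^*)+\nabla f(\mathbf x^*)+P\mathbf y^*,\qquad P\mathbf x^*=0.\tag{2}$$
In that case $\mathbf x^*=(x^*,\dots,x^*)$, where $x^*$ solves (1). For $\mathbf r\in\partial g(\mathbf x)$, we measure the error in (2) by
$$\operatorname{res}(\mathbf x,\mathbf y,\mathbf r)=\|\nabla f(\mathbf x)+\mathbf r+P\mathbf y\|^2+\|P\mathbf x\|^2.\tag{3}$$
This is the sum of the squared optimality and consensus residuals.

For PG-EXTRA [1], residuals of this kind have ergodic rate $O(1/k)$. Pu, Tam and Timms [2, Thm. 3.1] proved that their Fast PG-EXTRA has convergent iterates and $o(1/k^2)$ squared residuals. They assume $\mathcal H=\mathbb R^p$, the existence of a saddle point, a fixed symmetric mixing matrix $W$, $L$-Lipschitz gradients, and a step size below $(1+\lambda_{\min}(W))/L$. Nguyen-Trung, Necoara and Tran-Dinh [3] obtain the same order for monotone inclusions with Lipschitz forward operators on a fixed undirected graph.

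Other works relax some of these assumptions. Step sizes that adapt to locally smooth losses are studied in [4]. On time-varying networks, subgradient methods are analysed in [5, 6], with rates stated for objective values.

#### 1.1.2 Convergence rates and acceleration techniques

The analysis in [2] applies a fast fixed point iteration to the averaged Condat–Vũ operator. Averagedness depends on global Lipschitz continuity of the gradients. This excludes, for example, exponential losses and the regression losses $\|A_ix-b_i\|_q^q$ with $q\ne2$.

For $\nu$-Hölder gradients, Nesterov's universal method [7] reduces the objective error at the rate $k^{-(1+3\nu)/2}$. Luo [8] gives a universal primal-dual method for linearly constrained problems, with bounds on objective error and feasibility. The exponent $(1+3\nu)/2$ equals one at $\nu=1/3$, which suggests the threshold. Bounds on objective values, however, do not give bounds of the same order on the optimality residual.

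A tool for controlling residuals is accumulative regularisation, developed by Allen-Zhu [9] and by Lan, Ouyang and Zhang [10]. It has been used for minimax problems [11], for linearly constrained problems [12], and for unconstrained minimisation with Hölder gradients [13].

#### 1.1.3 Contribution

Our main result, Theorem 3.1, gives convergent iterates and $\operatorname{res}=o(1/k^2)$ under hypotheses weaker than those of [2, Thm. 3.1] in three ways.

1. The gradients need only be $1/3$-Hölder on bounded sets. This covers exponential losses, and the regression losses above for every $q\ge4/3$.
2. The agents need no smoothness constant, no spectral information and no bound on the solution.
3. The graph may be directed and may change in every round.

For $\nu<1/3$ the rate is $o(1/k^{1+3\nu})$. Theorem 3.3 is a non-asymptotic counterpart. Section 4 gives matching lower bounds: for span methods on $\ell^2$, the rate $o(1/k^2)$ is attainable on all problems with $\nu$-Hölder gradients **if and only if $\nu\ge1/3$**.

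The construction builds on several known ideas. The inner method is an accelerated primal-dual iteration in the spirit of [14]. Its communication combines push-sum [5] with second-order dynamic average consensus [15], and plays a role similar to error feedback in [6]. The regularisation follows [10], and the outer step is the hybrid proximal extragradient step of Solodov and Svaiter [16]. The main new estimate is Lemma 2.2, which shows that $O(N)$ rounds approximate a resolvent with step size of order $N^{(1+3\nu)/2}$. A search over step sizes with summable budgets then gives the little-$o$ rate without any constants being known.

Section 2 develops the resolvent approximation for a non-distributed inclusion. Section 3 applies it to (1), Section 4 proves the lower bounds, and Section 5 discusses limitations.

### 1.2 Notation and preliminaries

We write $B(\rho)$ for the closed ball of radius $\rho$ about the origin. Unless stated otherwise,
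$$\nu\in(0,1/3],\qquad \gamma=\frac{1+3\nu}{2}\le1.$$

#### 1.2.1 Communication networks and matrices

**Definition 1.1.** Matrices $W_1,W_2,\ldots\in\mathbb R^{n\times n}$ form a *mixing sequence* if the following hold.

(i) $(W_k)_{il}=0$ whenever $i\neq l$ and agent $l$ cannot send to agent $i$ in round $k$.

(ii) The vectors $w^k=W_k\cdots W_1\mathbf 1$ have positive entries.

(iii) For some $C_W\ge1$ and $\mu\in(0,1)$, the matrices $\Pi_{k,j}=\operatorname{diag}(w^k)^{-1}W_k\cdots W_{j+1}$ satisfy
$$\|\Pi_{k,j}-\Pi\|\le C_W\mu^{k-j}\qquad(k>j\ge0).$$

The *mixing time* $\chi$ is the least positive integer such that $\|\Pi_{k,j}-\Pi\|\le2^{-(k-j)/\chi}$ whenever $k-j\ge\chi$. It is finite by (iii).

A fixed mixing matrix in the sense of [2] gives a mixing sequence with $w^k=\mathbf 1$. Another example is a sequence of directed graphs with self-loops whose union over every $B$ consecutive rounds is strongly connected, where each agent splits its message equally among its out-neighbours. Indeed, [5, Cor. 2] shows that $\inf_{i,k}w_i^k>0$ and that
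$$|(W_k\cdots W_{j+1})_{il}-\phi_i^k|\le C\mu^{k-j}$$
for some numbers $\phi_i^k$, $C>0$ and $\mu<1$. These entries are therefore within $2C\mu^{k-j}$ of $w_i^k/n$, which gives (iii).

#### 1.2.2 Convex functions

We call $\nabla f$ *$(H,\nu)$-Hölder* on a convex set if $\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\nu$ on that set. In that case,
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac{H}{1+\nu}\|x'-x\|^{1+\nu}\tag{4}$$
there. On a bounded set, Hölder continuity with one exponent implies it with every smaller exponent. If every $\nabla f_i$ is $\nu$-Hölder on bounded sets, so is the stacked gradient. By Jensen's inequality, a common global constant $H$ also carries over unchanged.

#### 1.2.3 Operators

We use the following standard facts from [17]. For a maximally monotone operator $F$, the resolvent $J_\lambda=(I+\lambda F)^{-1}$ and its complement $I-J_\lambda$ are nonexpansive. If $0\in Fz^*$, then
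$$\|J_\lambda z-z^*\|^2+\|z-J_\lambda z\|^2\le\|z-z^*\|^2.\tag{5}$$
Equivalently, $J_\lambda z$ lies in the ball with diameter $[z,z^*]$. If $v_j\in Fz_j$, $v_j\to0$ and $z_j\rightharpoonup z$, then $0\in Fz$.

Opial's lemma [17, Lem. 2.47] states that a sequence converges weakly to a point of a nonempty set $Z$ if its distance to each point of $Z$ converges and all its weak sequential cluster points lie in $Z$. Finally, suppose nonnegative sequences satisfy $\alpha_{t+1}+\beta_t\le(1+\xi_t)\alpha_t+\xi_t'$ with $(\xi_t)$ and $(\xi'_t)$ summable. Then $(\alpha_t)$ converges and $(\beta_t)$ is summable [17, Lem. 5.31].

## 2 An accelerated resolvent algorithm

In this section, $g$ is proper lsc convex and $f$ is convex and continuously differentiable on a Hilbert space $\mathcal Z$. The operator $S$ is linear and skew-adjoint with $\|S\|\le1$. We consider
$$0\in Fz,\qquad F=\partial g+\nabla f+S.$$
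The operator $F$ is maximally monotone, and $J_\lambda$ denotes its resolvent.

To prepare for communication, we assume that $S$ can only be applied gradually. If a vector $b$ is available after round $j$, then in round $k>j$ we obtain $S_{k,j}b$, where $S_{k,j}$ is linear. With $S_{k,k}=0$ and $\epsilon_0=1$, we require
$$\|S_{k,j}-S\|\le\epsilon_{k-j},\qquad \sum_{\ell\ge0}(\ell+1)^2\epsilon_\ell\le\kappa<\infty.\tag{6}$$
Each subroutine counts rounds from its own start. The operators $S_{k,j}$ may differ between calls, but $\kappa$ is fixed.

The first algorithm approximates the zero of $F+\sigma(\,\cdot-c)$.

> **Algorithm 1** (input $u,c\in\mathcal Z$, $\sigma,\theta>0$ and $N\ge1$).
>
> Set $a_k=\theta k$, $A_k=\theta k(k+1)/2$, $z^0=\bar z^0=u$ and $h^0=0$. For $k=1,\dots,N$, compute
> $$\begin{aligned}
> h^k&=\sum_{j=1}^{k-1}(k-j+1)S_{k,j}b^j,\qquad \underline z^k=\frac{A_{k-1}\bar z^{k-1}+a_kz^{k-1}}{A_k},\\
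> z^k&=\operatorname{prox}_{\frac{a_k}{1+\sigma a_k}g}\left(\frac{z^{k-1}+\sigma a_kc-a_k\nabla f(\underline z^k)-h^k+h^{k-1}}{1+\sigma a_k}\right),\\
> \bar z^k&=\frac{A_{k-1}\bar z^{k-1}+a_kz^k}{A_k},\qquad b^k=a_kz^k-a_{k-1}z^{k-1}.
> \end{aligned}$$
> Return $\bar z^N$.

The vector $h^k$ estimates the cumulative sum $S\sum_{j\le k}a_jz^j$. Its errors therefore enter the iteration as differences, which can be summed by parts.

**Lemma 2.1.** *Let $\zeta=J_{1/\sigma}c$. Suppose that $\|u\|,\|\zeta\|\le\rho$, that $\nabla f$ is $(H,\nu)$-Hölder on $B(10\rho)$, and that*
$$\kappa\theta N\le\frac1{12},\qquad \delta:=12\kappa\rho\theta\sqrt N+(8\theta H)^{1/(1-\nu)}N^{3/2}\le\rho.$$
*Then $\|\bar z^N-\zeta\|\le(\sigma A_N)^{-1/2}\,(\|u-\zeta\|+\delta)$.*

*Proof.* Put
$$\psi=g+\frac\sigma2\|\cdot-c\|^2,\qquad \Delta^k=z^k-z^{k-1},\qquad d^k=h^k-S\sum_{j=1}^ka_jz^j.$$
The definitions of $z^k$ and $\zeta$ give
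$$-\Delta^k-(d^k-d^{k-1})-a_k\big(\nabla f(\underline z^k)+Sz^k\big)\in a_k\partial\psi(z^k),\qquad -\nabla f(\zeta)-S\zeta\in\partial\psi(\zeta).\tag{7}$$
Since $\sum_{j=1}^ka_jz^j=\sum_{j=1}^k(k-j+1)b^j$, we have
$$\|d^k\|\le\sum_{j=1}^k(k-j+1)\epsilon_{k-j}\|b^j\|.\tag{8}$$

We prove by induction on $l=1,\dots,N$ that
$$\frac{\sigma A_l}2\|\bar z^l-\zeta\|^2+\frac14\|z^l-\zeta\|^2\le\frac12\|u-\zeta\|^2+\frac12\delta^2.\tag{9}$$
The induction hypothesis and $\|u-\zeta\|\le2\rho$ imply $\|z^k-\zeta\|\le5\rho$, and so $\|z^k\|\le6\rho$, for $0\le k<l$.

We first show that $z^l\in B(10\rho)$. By (7) and monotonicity of $\partial\psi+S$,
$$\|z^l-\zeta\|\le\|z^{l-1}-\zeta\|+\|d^l\|+\|d^{l-1}\|+a_l\|\nabla f(\underline z^l)-\nabla f(\zeta)\|.$$
Let $M=\max_{0\le k\le l}\|z^k\|$. By (8), $\|d^k\|\le2\kappa\theta NM\le M/6$ for $k\le l$. From $\delta\le\rho$ and $3(1-\nu)/2\ge1$ we get $8\theta HN\le\rho^{1-\nu}$. As $\underline z^l$ is a convex combination of $z^0,\dots,z^{l-1}$, the gradient term is at most $\theta NH(5\rho)^\nu\le\rho/4$. Hence $M\le25\rho/4+M/3$, so $M\le10\rho$.

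We may now use (4) at $\underline z^k$ and $\bar z^k$ for all $k\le l$. Since $\bar z^k-\underline z^k=2\Delta^k/(k+1)$ and $2^\nu\le1+\nu$, convexity gives
$$A_kf(\bar z^k)\le A_{k-1}f(\bar z^{k-1})+a_kf(\zeta)+a_k\langle\nabla f(\underline z^k),z^k-\zeta\rangle+\theta Hk^{1-\nu}\|\Delta^k\|^{1+\nu}.\tag{10}$$
For $\beta,t\ge0$ we have $\beta t^{1+\nu}\le\frac18t^2+\frac18(8\beta)^{2/(1-\nu)}$, as one sees by comparing $t^{1-\nu}$ with $8\beta$. The last term of (10) is thus at most
$$\tfrac18\|\Delta^k\|^2+\tfrac18(8\theta H)^{2/(1-\nu)}k^2.$$
Also, (7) and skewness of $S$ give
$$a_k\big[\psi(z^k)-\psi(\zeta)+\langle\nabla f(\underline z^k)+S\zeta,z^k-\zeta\rangle\big]\le-\langle\Delta^k+d^k-d^{k-1},z^k-\zeta\rangle.\tag{11}$$
Write $V=\sum_{k=1}^l\|\Delta^k\|^2$. Since $d^0=0$,
$$\begin{aligned}
-\sum_{k=1}^l\langle\Delta^k,z^k-\zeta\rangle&=\tfrac12\|u-\zeta\|^2-\tfrac12\|z^l-\zeta\|^2-\tfrac12V,\\
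-\sum_{k=1}^l\langle d^k-d^{k-1},z^k-\zeta\rangle&=-\langle d^l,z^l-\zeta\rangle+\sum_{k=1}^l\langle d^{k-1},\Delta^k\rangle\\
&\le\tfrac14\|z^l-\zeta\|^2+\tfrac14V+\sum_{k=1}^l\|d^k\|^2.
\end{aligned}$$
Next, $b^k=a_k\Delta^k+\theta z^{k-1}$, so $\|b^k\|\le\theta N\|\Delta^k\|+6\theta\rho$. Young's convolution inequality applied to (8) yields
$$\sum_{k=1}^l\|d^k\|^2\le\kappa^2\sum_{k=1}^l\|b^k\|^2\le\frac V{72}+72\kappa^2\rho^2\theta^2N.$$

Let $\Psi=f+\psi+\langle S\zeta,\cdot\rangle$. Sum (10) and (11) over $k\le l$, and apply Jensen's inequality to $\psi$. The total coefficient of $V$ is $-\frac12+\frac14+\frac18+\frac1{72}<0$, so
$$A_l\big(\Psi(\bar z^l)-\Psi(\zeta)\big)+\tfrac14\|z^l-\zeta\|^2\le\tfrac12\|u-\zeta\|^2+\tfrac12\delta^2.$$
By (7), $\zeta$ minimises the $\sigma$-strongly convex function $\Psi$. This proves (9), and the case $l=N$ gives the lemma. ∎

A point close to $J_\lambda z$ need not have a small residual. The next algorithm therefore also produces an element of $F$ close to $(z-J_\lambda z)/\lambda$.

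> **Algorithm 2** (input $z\in\mathcal Z$, $\lambda>0$ and $N\ge1$).
>
> 1. Set $\Gamma=2\cdot10^4$, $m=1+\lceil\nu^{-1}\log_2N\rceil$ and $u_0=c_1=z$.
> 2. For $s=1,\dots,m$, set
> $$\sigma_s=4^{s-1}/\lambda,\qquad N_s=\lceil N/s^2\rceil,\qquad \theta_s=\Gamma/(\sigma_sN_s^2).$$
> Let $u_s$ be the output of Algorithm 1 on $(u_{s-1},c_s,\sigma_s,\theta_s,N_s)$, and set $c_{s+1}=(c_s+3u_s)/4$.
> 3. In $N$ further rounds, compute
> $$G=\nabla f(u_m)+S_{N,0}u_m,\qquad \hat z=\operatorname{prox}_{g/\sigma_m}(c_m-G/\sigma_m),\qquad r=\sigma_m(c_m-\hat z)-G.$$
> 4. In $N$ further rounds, compute $\tilde v=r+\nabla f(\hat z)+S_{N,0}\hat z$. Return $(\hat z,r,\tilde v)$.

The algorithm takes at most $4N+m\le(6+1/\nu)N$ rounds, each with at most one gradient and one proximal evaluation. For every input, $r\in\partial g(\hat z)$, and hence
$$v:=r+\nabla f(\hat z)+S\hat z\in F\hat z,\qquad \|\tilde v-v\|\le\epsilon_N\|\hat z\|.\tag{12}$$

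**Lemma 2.2.** *There is a constant $C_\nu\ge1$, depending only on $\nu$, with the following property. Suppose that $B(R)$ contains $z$ and a zero of $F$, that $\nabla f$ is $(H,\nu)$-Hölder on $B(30R)$, and that*
$$C_\nu\kappa\lambda\le N,\qquad \omega:=C_\nu\left[\Big(\frac{\lambda H}{N^\gamma}\Big)^{1/(1-\nu)}+\frac{\lambda(\kappa R+HR^\nu)}{N^{5/4}}\right]\le R.$$
*Put $D=\|z-J_\lambda z\|$. Then each of the points $\hat z$, $z-\lambda v$ and $z-\lambda\tilde v$ lies within $(D+\omega)/24$ of $J_\lambda z$.*

*Proof.* Let $\delta_s$ be the quantity $\delta$ of Lemma 2.1 for stage $s$, with $\rho=3R$. Since $N_s\ge N/s^2$ and $s^2\le4^{s-1}$,
$$\theta_sN_s\le\frac{\Gamma\lambda}N,\qquad 4^{s-1}\theta_s\sqrt{N_s}\le\frac{\Gamma\lambda s^3}{N^{3/2}},\qquad \theta_sN_s^{2-\gamma}\le\frac{\Gamma\lambda s^24^{1-s}}{N^\gamma}.$$
As $2-\gamma=3(1-\nu)/2$, it follows that
$$\Sigma:=\sum_{s=1}^m4^{s-1}\delta_s\le\frac{36\Gamma\kappa R\lambda m^4}{N^{3/2}}+\Big(\frac{8\Gamma\lambda H}{N^\gamma}\Big)^{1/(1-\nu)}\sum_{s\ge1}s^34^{-\nu(s-1)}.$$
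Set $\beta=4(\kappa R+HR^\nu)N^{-2}$. Since $m^4N^{-1/4}$ is bounded in terms of $\nu$, we can fix $C_\nu\ge12\Gamma$ such that
$$\Sigma+48\lambda\beta\le\omega.\tag{13}$$
In particular, $\kappa\theta_sN_s\le1/12$ and $\delta_s\le R$ for every $s$.

Define
$$\zeta_s=J_{1/\sigma_s}c_s,\qquad v_s=\sigma_s(c_s-\zeta_s)\in F\zeta_s,\qquad e_s=\|u_s-\zeta_s\|,\qquad e_0=D.$$
Then $\zeta_1=J_\lambda z$, and (5) gives $D\le2R$ and $\|\zeta_1\|\le2R$. The operators $F_s=F+\sigma_s(\cdot-c_s)$ satisfy $F_{s+1}=F_s+3\sigma_s(\cdot-u_s)$. Thus $\zeta_{s+1}$ is the image of $u_s$ under a resolvent of $F_s$, and (5) gives
$$\|u_s-\zeta_{s+1}\|\le e_s,\qquad \|\zeta_{s+1}-\zeta_s\|\le e_s.\tag{14}$$
Because $v_{s+1}-v_s=\sigma_s(\zeta_s-\zeta_{s+1})+3\sigma_s(u_s-\zeta_{s+1})$, we also have
$$\lambda\|v_{s+1}-v_s\|\le4^se_s.\tag{15}$$

Lemma 2.1 applies to the first stage. Suppose it applies to stages $1,\dots,t$. In each of them $\sigma_sA_{N_s}\ge10^4$, so $e_s\le(e_{s-1}+\delta_s)/100$. Hence $X_t:=\sum_{s=1}^t4^se_s$ satisfies $X_t\le(D+X_t+\Sigma)/25$, that is,
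$$X_t\le(D+\Sigma)/24\le R/8.\tag{16}$$
By (14), $u_t$ and $\zeta_{t+1}$ lie within $X_t$ of $\zeta_1$, and so in $B(3R)$. Lemma 2.1 therefore applies to the next stage. By induction, (16) holds for $t=m$.

It remains to treat steps 3 and 4. Put $G_*=\nabla f(\zeta_m)+S\zeta_m$ and $r_*=v_m-G_*$. Since $\epsilon_N\le\kappa N^{-2}$ and $\kappa\ge1$, every $x\in B(3R)$ with $\|x-\zeta_m\|\le RN^{-2/\nu}$ satisfies
$$\|\nabla f(x)+S'x-G_*\|\le\beta\qquad\text{for }S'\in\{S,S_{N,0}\}.\tag{17}$$
As $4^{m-1}\ge N^{2/\nu}$, (16) allows $x=u_m$, so $\|G-G_*\|\le\beta$. Now $\zeta_m=\operatorname{prox}_{g/\sigma_m}(c_m-G_*/\sigma_m)$. Nonexpansiveness of the proximal operator and its complement gives
$$\|\hat z-\zeta_m\|\le4^{1-m}\lambda\beta,\qquad \|r-r_*\|\le\beta.$$
By (13), $\lambda\beta\le R/48$, so (17) also applies to $x=\hat z$. Thus both $v$ and $\tilde v$ lie within $2\beta$ of $v_m$.

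Finally, $z-\lambda v_1=\zeta_1$. By (14) and (15), each of the three points in the statement lies within $X_m+2\lambda\beta$ of $\zeta_1$. By (13) and (16), this is at most $(D+\omega)/24$. ∎

**Theorem 2.3.** *Suppose $F$ has a zero in $B(R)$, where $R>0$, and $\nabla f$ is $(H,\nu)$-Hölder on $B(30R)$. Run Algorithm 2 with $z=0$ and $\lambda^{-1}=2C_\nu(\kappa/N+HR^{\nu-1}/N^\gamma)$. Then*
$$\|v\|\le4C_\nu\left(\frac{\kappa R}N+\frac{HR^\nu}{N^\gamma}\right).$$

*Proof.* We have $C_\nu\kappa\lambda\le N$, and each of the two terms of $\omega$ is at most $R/2$. By (5), $D\le R$. Lemma 2.2 gives $\lambda\|v\|\le D+(D+\omega)/24\le2R$. ∎

## 3 The decentralised algorithm

Take $\mathcal Z=\mathcal H^n\times\mathcal H^n$, and regard $f$ and $g$ as functions of the first component of $z=(\mathbf x,\mathbf y)$. Let matrices act on both components, and set
$$Q(\mathbf x,\mathbf y)=(\mathbf y,-\mathbf x),\qquad S=QP.$$
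The zeros of $F$ are then the saddle points (2). An output of Algorithm 2 has the form $\hat z=(\mathbf x,\mathbf y)$ and $r=(\mathbf r,0)$, with $\|v\|^2=\operatorname{res}(\mathbf x,\mathbf y,\mathbf r)$.

For a call that starts after round $t$, take $S_{k,j}=Q(I-\Pi_{t+k,t+j})$. Then (6) holds with $\epsilon_\ell=C_W\mu^\ell$ for $\ell\ge1$. The agents maintain $w^k$ by exchanging one scalar per round.

They do not need to store the past vectors $b^j$. Starting from $\mathbf p^1=\mathbf q^1=0$, they update
$$\mathbf p^k=W_{t+k}(\mathbf p^{k-1}+b^{k-1}),\qquad \mathbf q^k=W_{t+k}(\mathbf q^{k-1}+\mathbf p^{k-1}+2b^{k-1}).$$
By induction, $\mathbf p^k$ and $\mathbf q^k$ are the sums over $1\le j<k$ of $W_{t+k}\cdots W_{t+j+1}b^j$ with weights $1$ and $k-j+1$, respectively. Hence
$$h^k=Q\big(A_{k-1}\bar z^{k-1}+a_{k-1}z^{k-1}-\operatorname{diag}(w^{t+k})^{-1}\mathbf q^k\big).$$
Each agent thus stores a bounded number of vectors, and each message contains at most four vectors of $\mathcal H$ and a few scalars.

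The agents also need to estimate $\|u\|^2$ for $u\in\mathcal Z$. They apply $\Pi_{t+N,t}$ to the vector of their local squared norms, which takes $N$ rounds. For $N$ more rounds, each agent replaces its number by the maximum of that number and those it receives. Call the result $\operatorname{est}(u)$.

If $C_W\mu^N\le1/(3n)$, then every entry of every $\Pi_{t+N,t}$ lies in $[\frac2{3n},\frac4{3n}]$. In particular, information passes between any two agents in any $N$ consecutive rounds. All agents then obtain the same number, and
$$\tfrac23\|u\|^2\le\operatorname{est}(u)\le\tfrac43\|u\|^2.\tag{18}$$
For smaller $N$, each agent acts on its own number. This does not affect the schedule of the following algorithm, which is fixed in advance.

> **Algorithm 3** (decentralised algorithm for (1)).
>
> Choose any anchor $z\in\mathcal Z$. For each epoch $j=1,2,\dots$, perform trials $l=1,\dots,j$ in turn:
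>
> 1. Set $N=\lceil2^j/l^2\rceil$ and $\lambda=2^{-l}N^\gamma$.
> 2. Run Algorithm 2 on $(z,\lambda,N)$ to obtain $(\hat z,r,\tilde v)$. Put $z^+=z-\lambda\tilde v$.
> 3. In $2N$ rounds, compute $\operatorname{est}(\tilde v)$, $\operatorname{est}(z-\hat z)$ and $\operatorname{est}(z^+-\hat z)$. Record
> $$\operatorname{score}_{j,l}=4^{\gamma j}\operatorname{est}(\tilde v)+\operatorname{est}(z-\hat z).$$
> 4. If $\operatorname{est}(z^+-\hat z)\le\frac14\operatorname{est}(z-\hat z)$, *accept* the trial and replace $z$ by $z^+$.
>
> At the end of the epoch, output $(\hat z,r)$ from its first trial of least score.

Let $(\mathbf x^k,\mathbf y^k,\mathbf r^k)$ denote the latest output after $k$ rounds, counting the rounds of all subroutines. The only parameter of the algorithm is $\nu$, and the choice $\nu=1/3$ serves all Hölder exponents in $[1/3,1]$.

**Theorem 3.1.** *Let $\nu\in(0,1/3]$. Suppose $g_1,\dots,g_n$ are proper lsc convex, $f_1,\dots,f_n$ are convex with gradients that are $\nu$-Hölder on bounded sets, a saddle point (2) exists, and $(W_k)$ is a mixing sequence. Then the outputs of Algorithm 3 have the following properties.*

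*(i) The sequence $(\mathbf x^k,\mathbf y^k)$ converges weakly to a saddle point. In particular, if $\mathcal H=\mathbb R^p$, then $\mathbf x^k\to(x^*,\dots,x^*)$ for a solution $x^*$ of (1).*

*(ii) We have $\mathbf r^k\in\partial g(\mathbf x^k)$ and*
$$\|\nabla f(\mathbf x^k)+\mathbf r^k+P\mathbf y^k\|^2+\|P\mathbf x^k\|^2=o\left(\frac1{k^{1+3\nu}}\right).$$

*For $\nu=1/3$, the rate is $o(1/k^2)$.*

*Proof.* Every trial of epoch $j$ has $2^j/j^2\le N\le2^j$. After discarding finitely many epochs, we may assume that (18) holds and that all agents make the same decisions.

*Step 1: the anchors.* Fix a zero $z^*$ of $F$. In every trial,
$$\|z^+-z^*\|^2=\|z-z^*\|^2+\|z^+-\hat z\|^2-\|z-\hat z\|^2-2\lambda\langle\tilde v,\hat z-z^*\rangle.$$
Put $\xi=C_WN\mu^N$. By monotonicity, (12) and $\lambda\le N$,
$$-2\lambda\langle\tilde v,\hat z-z^*\rangle\le2\xi\|\hat z\|\|\hat z-z^*\|\le\xi\big(\|z^*\|^2+6\|z-\hat z\|^2+6\|z-z^*\|^2\big).$$
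In an accepted trial, (18) gives $\|z^+-\hat z\|^2\le\frac12\|z-\hat z\|^2$. Once $\xi\le1/24$, every accepted trial therefore satisfies
$$\|z^+-z^*\|^2+\tfrac14\|z-\hat z\|^2\le(1+6\xi)\|z-z^*\|^2+\xi\|z^*\|^2.$$
Other trials leave the anchor unchanged, and the sum of $\xi$ over all trials is finite. Consequently, $\|z-z^*\|$ converges along the sequence of trials, and
$$\sum_{\text{accepted trials}}\|z-\hat z\|^2<\infty.\tag{19}$$

*Step 2: the scores.* Choose $R>0$ such that $B(R)$ contains $z^*$ and all anchors. Let $H>0$ be a Hölder constant of $\nabla f$ on $B(30R)$. Fix any $l$ so large that
$$C_\nu\kappa2^{-l}\le1,\qquad \omega_l:=C_\nu(2^{-l}H)^{1/(1-\nu)}<R,$$
and consider trial $l$ of epoch $j$ as $j\to\infty$. Its value of $\omega$ is at least $\omega_l$ and tends to $\omega_l$, because $\lambda N^{-5/4}\le N^{-1/4}$. Thus Lemma 2.2 applies for all large $j$.

If $D\ge\omega$ in such a trial, the lemma gives
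$$\|z^+-\hat z\|\le D/6,\qquad \|z-\hat z\|\ge11D/12\ge11\omega_l/12.$$
By (18), the trial is accepted. By (19), this can happen for only finitely many $j$. Hence $D<\omega$ for all large $j$, and the lemma gives
$$\max\{\|z-\hat z\|,\ \lambda\|\tilde v\|\}\le13\omega/12\le2\omega_l.$$
Since $\lambda\ge2^{\gamma j-l}/l^2$, we obtain
$$\limsup_{j\to\infty}\operatorname{score}_{j,l}\le\tfrac{16}3\,(1+4^ll^4)\,\omega_l^2.$$
The right side tends to zero as $l\to\infty$, because $2^l\omega_l$ is a constant multiple of $2^{-l\nu/(1-\nu)}$. The least score of epoch $j$ therefore tends to zero.

*Step 3: the outputs.* Let $z_j,\hat z_j,v_j,\tilde v_j$ belong to the trial selected in epoch $j$, where $z_j$ is the anchor at its start. Step 2 and (18) give
$$\hat z_j-z_j\to0,\qquad 2^{\gamma j}\|\tilde v_j\|\to0.$$
In particular, $(\hat z_j)$ is bounded, so (12) gives $\|v_j-\tilde v_j\|=o(2^{-j})$. Hence $\|v_j\|^2=o(4^{-\gamma j})$.

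Epoch $j$ lasts at most $(8+1/\nu)\sum_{l\le j}\lceil2^j/l^2\rceil=O(2^j)$ rounds. If $j$ is the last epoch completed by round $k$, then $k=O(2^j)$. This proves (ii).

Since $v_j\in F\hat z_j$ and $v_j\to0$, every weak sequential cluster point of $(\hat z_j)$ is a zero of $F$. By Step 1 and $\hat z_j-z_j\to0$, the distance from $\hat z_j$ to each zero converges. Opial's lemma proves (i). ∎

**Remark 3.2.** The residual (3) controls all three measures used in [2, Thm. 3.1]. For a fixed mixing matrix and $K=((I-W)/2)^{1/2}$, we have $\operatorname{ran}K=\operatorname{ran}P$, $\|K\mathbf x\|\le\|P\mathbf x\|$ and $(I+W)/2\preceq I$. This covers the optimality and consensus residuals. For the fixed point residual, let
$$\bar{\mathbf x}=\operatorname{prox}_{\tau g}(\mathbf x-\tau\nabla f(\mathbf x)-\tau P\mathbf y).$$
Since $\mathbf x=\operatorname{prox}_{\tau g}(\mathbf x+\tau\mathbf r)$, we get $\|\bar{\mathbf x}-\mathbf x\|^2\le\tau^2\operatorname{res}$ and $\|K\bar{\mathbf x}\|^2\le(1+\tau)^2\operatorname{res}$.

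When the constants are known, a single call of Algorithm 2 gives a finite-time bound.

**Theorem 3.3.** *Suppose a saddle point lies in $B(R)$, where $R>0$, the gradient $\nabla f$ is $(H,\nu)$-Hölder on $B(30R)$, and the mixing time is $\chi$. Given these constants and $k\ge(6+1/\nu)\chi$, the agents can compute in $k$ rounds a triple with*
$$\operatorname{res}(\mathbf x,\mathbf y,\mathbf r)\le C'_\nu\left[\frac{\chi^2R^2}{k^2}+H^2R^{2\nu}\Big(\frac\chi k\Big)^{1+3\nu}\right],$$
*where $C'_\nu$ depends only on $\nu$. Gradients and proximal operators are evaluated in at most $k/\chi$ of these rounds.*

*Proof.* Treat each block of $\chi$ communication rounds as one round. Then (6) holds with $\epsilon_\ell=2^{-\ell}$ and $\kappa=12$. Apply Theorem 2.3 with $N=\lfloor k/((6+1/\nu)\chi)\rfloor$. ∎

For $L$-Lipschitz gradients, we may take $\nu=1/3$ and $H=L(60R)^{2/3}$. The bound becomes $O((1+L)^2\chi^2R^2/k^2)$, with an absolute constant.

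## 4 Lower bounds

We use a span model like that of [6], with proximal evaluations added. Each agent holds a subspace of $\mathcal H$, initially $\{0\}$. In each round, all agents first add, simultaneously, the subspaces of their in-neighbours to their own. Agent $i$ may then add one vector $\nabla f_i(x)$ and one vector $\operatorname{prox}_{\tau g_i}(x')$, where $\tau>0$ and $x,x'$ lie in its current subspace. Its output $x_i^k$ must lie in its subspace. We call such an algorithm a *span method*. The algorithms of Section 3 are span methods when started at zero.

In $\mathbb R^p$, write $x[j]$ for the $j$th coordinate of $x$, and $E_j$ for the span of the first $j$ coordinate vectors. The first construction adapts the smoothed maximum of Guzmán and Nemirovski [18] to the residual (3).

**Theorem 4.1.** *Let $\nu\in(0,1/3]$, let the network be arbitrary, and take $g_1=\dots=g_n=0$.*

*(i) For all $H,R>0$ and $k\ge1$, there is a problem on $\mathbb R^{k+1}$ with globally $(H,\nu)$-Hölder gradients and a saddle point in $B(R)$ on which every span method has, after $k$ rounds,*
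$$\operatorname{res}\ge\frac{H^2R^{2\nu}}{4(k+1)^{1+3\nu}}.$$

*(ii) There is a single problem on $\ell^2$, with globally $\nu$-Hölder gradients and a saddle point, on which every span method has, after every round $k\ge1$,*
$$\operatorname{res}\ge\frac1{4(2k)^{1+3\nu}\log_2^2(2k)}.$$

*Proof.* For $p\ge2$, set
$$\varepsilon=p^{-3/2},\qquad x_p^\circ=\varepsilon(p,p-1,\dots,1),\qquad \Lambda=\Big\{\pi\in\mathbb R^p_+:\sum_j\pi[j]\le1\Big\},$$
and define the convex function
$$\varphi_p(x)=\frac{\varepsilon^\nu}2\max_{\pi\in\Lambda}\Big\{\langle\pi,x_p^\circ-x\rangle-\frac\varepsilon2\|\pi\|^2\Big\}.$$
It attains its minimum $0$ at $x_p^\circ$, and $\|x_p^\circ\|\le1$. Its gradient is $-\frac12\varepsilon^\nu\pi$, where $\pi$ is the projection of $a=(x_p^\circ-x)/\varepsilon$ onto $\Lambda$. The projections of two points $a,a'$ differ by at most $\min\{2,\|a-a'\|\}\le2\|a-a'\|^\nu$. Thus $\nabla\varphi_p$ is $(1,\nu)$-Hölder.

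The projection has coordinates $\pi[l]=\max\{a[l]-\vartheta,0\}$ for some $\vartheta\ge0$, and they sum to one if $\vartheta>0$. If $x\in E_j$, then for $l\ge j+2$,
$$a[l]-\vartheta\le a[j+1]-1-\vartheta\le\pi[j+1]-1\le0.$$
Hence $\nabla\varphi_p(x)\in E_{j+1}$. If $x\in E_{p-1}$, then $a[p]=1$, so the coordinates of $\pi$ sum to one even when $\vartheta=0$. It follows that
$$\Big\|\frac1n\sum_{i=1}^n\nabla\varphi_p(x_i)\Big\|\ge\frac{\varepsilon^\nu}{2\sqrt p}=\frac1{2p^\gamma}\qquad\text{for all }x_1,\dots,x_n\in E_{p-1}.\tag{20}$$

(i) Take $p=k+1$ and $f_i=HR^{1+\nu}\varphi_p(\cdot/R)$ for every $i$. The common minimiser, together with $\mathbf y^*=0$, gives a saddle point in $B(R)$. After $k$ rounds, all subspaces lie in $E_k$. Since $\operatorname{res}\ge\|\Pi\nabla f(\mathbf x)\|^2$, the claim follows from (20).

(ii) Identify $\ell^2$ with $\bigoplus_{j\ge1}\mathbb R^{2^j}$, write $x_{(j)}$ for the $j$th block of $x$, and take
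$$f_i(x)=\sum_{j\ge1}j^{-2}\varphi_{2^j}(jx_{(j)})\qquad\text{for every }i.$$
The $j$th term is minimised at $x^*_{(j)}=x^\circ_{2^j}/j$, and these blocks define a point $x^*\in\ell^2$. Its gradient is $(j^{\nu-1},\nu)$-Hölder, and $H^2:=\sum_jj^{2\nu-2}$ is finite.

By (4) and the Cauchy–Schwarz inequality, the series is at most $H\|x-x^*\|^{1+\nu}$. Likewise, the remainder of its termwise linearisation in a direction $h$ is at most $H\|h\|^{1+\nu}$. Thus $f_i$ is finite, convex and differentiable, with $(H,\nu)$-Hölder gradient and minimiser $x^*$.

Given $k$, choose $j$ with $k<2^j\le2k$. After $k$ rounds, the $j$th block of every output lies in $E_k$. Applying (20) to this block gives $\operatorname{res}\ge(2j)^{-2}4^{-\gamma j}$, which proves the claim. ∎

Rounds without a gradient evaluation make no progress in this proof. Part (i) therefore matches the second term of Theorem 3.3, as a function of the number of rounds in which gradients are evaluated.

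**Corollary 4.2.** *Let $\mathcal H=\ell^2$ and $\nu\in(0,1]$, and fix a mixing sequence. Some span method attains $\operatorname{res}=o(1/k^2)$ on every problem (1) with $\nu$-Hölder gradients and a saddle point if and only if $\nu\ge1/3$.*

*Proof.* For $\nu\ge1/3$, apply Theorem 3.1 with exponent $1/3$. For $\nu<1/3$, apply Theorem 4.1(ii). ∎

The last result matches the first term of Theorem 3.3. It also shows that no further smoothness of the $f_i$ can improve the worst-case exponent two. The proof combines an alternating chain, as in [19], with the rotating star of [20].

**Theorem 4.3.** *Let $n=3\ell$, $k\ge\ell$ and $R>0$. There are a mixing sequence with $\chi\le n$ and a problem with $f=0$ and a saddle point in $B(R)$ on which every span method has, after $k$ rounds,*
$$\operatorname{res}\ge\frac{n^2R^2}{486k^2}\ge\frac{\chi^2R^2}{486k^2}.$$

*Proof.* Split the agents into groups $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of size $\ell$. In each round the graph is a star, whose centre cycles through $\mathcal V_2$. Let $W_t=I-\mathcal L_t/n$, where $\mathcal L_t$ is the Laplacian of the star in round $t$. Then $\|W_t-\Pi\|=1-1/n\le2^{-1/n}$, so $\chi\le n$.

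Put $p=1+\lceil k/\ell\rceil\le3k/\ell$, and define
$$\begin{aligned}
U_1&=\{x\in\mathbb R^p:\ x[1]=R/\sqrt p,\ x[j]=x[j+1]\text{ for even }j<p\},\\
U_3&=\{x\in\mathbb R^p:\ x[j]=x[j+1]\text{ for odd }j<p\}.
\end{aligned}$$
Let $g_i$ be the indicator function of $U_1$ on $\mathcal V_1$, that of $U_3$ on $\mathcal V_3$, and zero on $\mathcal V_2$. The unique solution has norm $R$, and we may take $\mathbf y^*=0$. Projection onto $U_1$ preserves $E_j$ for odd $j$, and projection onto $U_3$ preserves $E_j$ for even $j$.

Let $t_j$ be the first round in which some agent's subspace leaves $E_{j-1}$. We claim that $t_{j+1}\ge t_j+\ell$ for $j<p$. Suppose $j$ is odd. The centres in rounds $t_j,\dots,t_j+\ell-1$ are distinct. Within this window, each has heard only from earlier centres before its own turn. By induction, each sends only vectors of $E_{j-1}$ while it is the centre. The agents of $\mathcal V_3$ therefore remain in $E_{j-1}$ throughout the window. The local operations of all other agents preserve $E_j$, which proves the claim. For even $j$, exchange the roles of $\mathcal V_1$ and $\mathcal V_3$.

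Thus $t_p>k$, and all outputs have last coordinate zero. The existence of $\mathbf r\in\partial g(\mathbf x)$ forces the outputs of $\mathcal V_1$ and $\mathcal V_3$ into $U_1$ and $U_3$, respectively. For two such outputs $x$ and $x'$, following the alternating equalities gives
$$R/\sqrt p\le\sum_j|x[j]-x'[j]|\le\sqrt p\,\|x-x'\|.$$
Pairing the agents of $\mathcal V_1$ with those of $\mathcal V_3$ yields
$$\|P\mathbf x\|^2\ge\frac\ell n\cdot\frac{R^2}{2p^2}\ge\frac{n^2R^2}{486k^2}.\qquad∎$$

## 5 Conclusion

The $o(1/k^2)$ residual rate proved by Pu, Tam and Timms for Lipschitz gradients remains attainable for gradients that are $1/3$-Hölder on bounded sets. This holds without tuning and on time-varying directed networks. For span methods, the exponent $1/3$ cannot be lowered, and the optimal exponent of the squared residual is $\min\{2,1+3\nu\}$.

These results concern a new algorithm and make no claim about Fast PG-EXTRA itself. Algorithm 3 has nested loops, updates its output once per epoch, and has large constants that we have not optimised. We have not tested it numerically. The lower bounds are restricted to span methods in high or infinite dimension. Two questions remain open: whether a single-loop method can reach the threshold, and whether the rate for $\nu<1/3$ can be attained without knowing $\nu$.
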